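# The cost of removing local stability from divide-and-conquer algorithms for linearly constrained optimization on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The divide-and-conquer (DAC) algorithm of Emirov, Song and Sun solves linearly constrained, strongly convex problems on networks without exchanging Lagrange multipliers, provided that the truncated constraint matrices are stable. We determine the worst-case cost of removing this hypothesis. The lower bounds concern stationary Lipschitz iterations that converge exponentially, from every initial state, to an equilibrium that is Lipschitz in the data.

Let $\mathrm{sep}_r$ be the least number of vertices whose deletion leaves pieces of diameter at most $r$. Suppose that each fusion center knows the objective on a set of diameter at most $r$. On every connected network of maximum degree $\Delta\ge2$, we construct local, nearly orthonormal constraints that force $\mathrm{sep}_r/\Delta$ scalar messages per step in addition to the primal iterate. Under polynomial growth and global stability, this bound is attained up to a constant factor and an additive constant in $r$.

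We also characterize the constraints that admit a local contraction without auxiliary variables. Globally stable periodic constraints on a grid always admit one, but in the worst case $r$ must be proportional to the *volume* of the period cell.

## 1. Introduction

This paper concerns the distributed solution of the problem

$$
\min_{x\in\mathbb R^V}\ F(x)=\sum_{i\in V}f_i(x)\quad\text{subject to}\quad Ax=b \tag{1.1}
$$

on a graph $\mathcal G=(V,E)$ of order $N$. The function $F$ is smooth and strongly convex, and each $f_i$ and each row of $A$ involves only nearby variables; see Section 2.

Emirov, Song and Sun [1] solve (1.1) by a DAC algorithm. Each fusion center minimizes $F$ on an overlapping region, freezes the variables outside it, and enforces every constraint that touches it. The centers exchange only entries of $x$, and the starting point is arbitrary. The convergence theorem in [1] assumes *local stability*: the constraints touching a region must remain uniformly independent after truncation to that region. This is stronger than good conditioning of $A$. We ask whether it can be removed, perhaps by using more overlap or a different local update. The answer has three parts.

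1. *The cost of removal.* On every connected network, there are nearly orthonormal constraints that force a number of additional messages proportional to the size of a smallest separator. No choice of overlapping regions of the given diameter avoids this. The bound holds for stationary Lipschitz iterations that converge in the sense of Definition 2.4. A primal–dual DAC algorithm matches it on graphs of polynomial growth (Theorems 3.2 and 3.3).

2. *The weakest replacement.* For globally stable constraints on such graphs, a local contraction without auxiliary variables exists precisely when $\ker A$ is stably spanned by locally supported vectors (Theorem 3.4).

3. *Periodic constraints.* This condition holds for all globally stable constraints of period $q$ on a $d$-dimensional grid, including some that violate local stability. Regions of diameter $O(q^d)$ suffice, and this order is necessary for an explicit Laplacian constraint (Theorem 4.2).

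The closest algorithmic work is the primal–dual Schwarz method of Shin, Anitescu and Zavala [2], which assumes regularity of the truncated problems. Our upper bound uses a variant of it. Local approximation of the minimizer is studied in [3], and lower bounds on the number of rounds for coupled constraints are proved in [4]. For consensus optimization, Sundararajan, Van Scoy and Lessard [5, Corollary 6] rule out homogeneous linear time-invariant methods with one state per agent. Our lower bound allows nonlinear updates, overlapping knowledge of the objective, any finite private memory and a free broadcast of $x$. It also gives a message count for each individual network.

Counting the dimension of messages goes back to Mount and Reiter [6] and Abelson [7]. Local decompositions of a kernel are a known condition for robust subspace correction [8]. Bartholdi and Kielak [9] use generic local matrices without finitely supported kernel vectors to characterize nonamenable groups, and our construction is a quantitative finite relative of theirs.

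Section 2 describes the assumptions and the class of iterations. Section 3 states the lower bounds and the matching algorithms. Section 4 treats two families of examples, and Section 5 gives the proofs. Inequality constraints are not considered.

## 2. Problem setting

We follow the setting of [1], with $F$ and $A$ rescaled so that their upper bounds equal one. Norms are Euclidean, and $\|x\|_U$ is the norm of the coordinates attached to vertices in $U$.

### 2.1. Graphs and separators

The graph $\mathcal G$ is finite, simple and connected, with geodesic distance $\rho$. Put $B(U,t)=\{j:\rho(j,U)\le t\}$. Diameters of vertex sets are always measured with $\rho$. If the rows and columns of a matrix $M$ are attached to vertices, its *width* $\omega(M)$ is the largest distance between the row and the column of a nonzero entry. The matrix $\chi_U$ restricts a vector to $U$.

**Assumption 2.1.** There are constants $d$ and $D_1$ such that $|B(i,t)|\le D_1(t+1)^d$ for all $i\in V$ and $t\ge0$.

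The exponent $d$ is called the Beurling dimension in [1]. For $r\ge1$, define

$$
\mathrm{sep}_r(\mathcal G)=\min\{|X|:\text{ every component of }\mathcal G-X\text{ has diameter at most }r\}.
$$

### 2.2. Objective functions

Fix an integer $m\ge1$.

**Assumption 2.2.** Each $f_i$ is continuously differentiable and depends only on the variables in $B(i,m)$. There is $c_1\in(0,1]$ such that, for all $x$ and $x'$,

$$
\nabla F(x)-\nabla F(x')=J(x,x')(x-x')
$$

with a symmetric matrix $J=J(x,x')$ satisfying $\omega(J)\le2m$ and $c_1I\preceq J\preceq I$.

### 2.3. Constraints

The rows of $A=[a(k,j)]$ are indexed by a set $W\subseteq V$.

**Assumption 2.3 (global stability).** We have $\omega(A)\le2m$ and $c_2^2I\preceq AA^T\preceq I$ for some $c_2\in(0,1]$.

Under Assumptions 2.2 and 2.3, problem (1.1) has a unique minimizer $x^*$ and a unique multiplier $v^*$.

For $\Omega\subseteq V$, let $W(\Omega)$ be the set of rows with a nonzero entry in $\Omega$. The local stability hypothesis [1, Assumption 2.6(ii)] requires that the submatrix $A_{W(\Omega),\Omega}$ have a uniformly bounded right inverse for each overlapping region $\Omega$. We do not assume it.

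Write $K=\ker A$, and let $P$ be the orthogonal projection onto $K$. Let $K(U)$ be the space of vectors in $K$ supported in $U$.

### 2.4. Fusion centers and local iterations

A *local iteration* has the following structure, which may depend on $\mathcal G$, $A$ and the constants above.

- The fusion centers $\lambda\in\Lambda$ govern nonempty sets $D_\lambda$ that partition $V$. Each center has a *view* $V_\lambda\supseteq D_\lambda$.
- The state is $s=(x,y)$, where $y$ is a finite list of real *registers*. Each register is owned by one center. It is read by its owner and by a fixed set of other centers.
- One step is $s^{(n+1)}=\Phi(s^{(n)};F)$. Center $\lambda$ updates $x$ on $D_\lambda$ and the registers it owns. It may use $A$, $b$, the whole vector $x^{(n)}$, the registers it reads, and the functions $f_i$ with $i\in V_\lambda$.

The *range* is the largest diameter of a view. The *traffic* is the number of pairs consisting of a register and a center that reads it without owning it. Thus traffic counts the scalars sent per step apart from $x$, once for each recipient. The algorithm in [1] has no registers. The algorithms constructed below read $x$ only inside their views.

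For lower bounds, we use only the projection problems

$$
f_i(x)=\tfrac12(x_i-z_i)^2,\qquad b=0, \tag{2.1}
$$

whose solutions are $x^*=Pz$. We then write the iteration as $\Phi(s;z)$.

**Definition 2.4.** A local iteration is *convergent* if the following hold for the problems (2.1).

1. For every $z$, the map $\Phi(\cdot\,;z)$ is locally Lipschitz.
2. It has a fixed point $s^*(z)=(Pz,y^*(z))$, where $y^*$ is locally Lipschitz in $z$.
3. For every $z$, there are numbers $\epsilon_n\to0$ such that, for every initial state,
$$\|x^{(n)}-Pz\|\le\epsilon_n\|s^{(0)}-s^*(z)\|.$$

Exponential convergence is a special case of (3). As in [1, Theorem 3.1], the initial state is arbitrary. This requirement matters, because the iteration $x\mapsto x-A^TAx$ converges to $Pz$ from the special starting point $z$.

## 3. Lower bounds and exponential convergence

We first determine the traffic needed under global stability alone. We then identify the constraints for which registers can be omitted.

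### 3.1. Iterations with multipliers

Every direction in $K$ that the views fail to generate costs one message; see Section 5.1 for the proof.

**Theorem 3.1.** For any matrix $A$, every convergent local iteration has traffic at least

$$
\dim K-\dim\sum_{\lambda\in\Lambda}K(V_\lambda).
$$

Our main lower bound makes this quantity large on an arbitrary network; see Section 5.2 for the proof.

**Theorem 3.2.** Let $\mathcal G$ be connected with maximum degree $\Delta\ge2$. Let $r\ge1$ and $0<\epsilon<1$. There is a constraint matrix $A$ with

$$
\omega(A)\le2,\qquad(1-\epsilon)I\preceq AA^T\preceq I,
$$

for which every convergent local iteration of range at most $r$ has traffic at least $\mathrm{sep}_r(\mathcal G)/\Delta$.

We next describe an algorithm that attains this order. Given a partition $\{D_\lambda\}$ and an integer $R\ge2m$, set

$$
\Omega_\lambda=B(D_\lambda,R),\qquad V_\lambda=B(D_\lambda,R+2m). \tag{3.1}
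$$

Let $I_\lambda$ be the set of rows supported in $\Omega_\lambda$, and let $\Gamma_\lambda=W(\Omega_\lambda)\setminus I_\lambda$. Note that $W\cap D_\lambda\subseteq I_\lambda$.

Keep a register $y_k$ for each $k\in\Gamma:=\bigcup_\lambda\Gamma_\lambda$. It is owned by the center that governs $k$. At each step, center $\lambda$ computes

$$
w_\lambda=\arg\min\Big\{F(x)+\sum_{k\in\Gamma_\lambda}y_k^{(n)}(Ax)_k:\ x=x^{(n)}\text{ off }\Omega_\lambda,\ \ A_{I_\lambda}x=b_{I_\lambda}\Big\}. \tag{3.2}
$$

It sets $x^{(n+1)}=w_\lambda$ on $D_\lambda$. It also replaces each register that it owns by the multiplier of the corresponding constraint in (3.2). The following result is proved in Section 5.3.

**Theorem 3.3.** Suppose that Assumptions 2.1–2.3 hold. There are constants $r_0$ and $C$, depending only on $d,D_1,m,c_1,c_2$, with the following property. For every $r\ge1$, the partition and $R$ can be chosen so that (3.2) has range at most $r+r_0$ and traffic at most $C\,\mathrm{sep}_r(\mathcal G)$, and

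$$
\|s^{(n)}-s^*\|\le2^{-n}\|s^{(0)}-s^*\|,\qquad s^*=(x^*,v^*_\Gamma),
$$

for every initial state. This iteration is convergent in the sense of Definition 2.4.

### 3.2. Iterations without multipliers

Let $\ell\ge0$ and $0<\alpha\le1$. We call $K$ *$(\ell,\alpha)$-local* if there is a symmetric matrix $Z$ such that

$$
\omega(Z)\le\ell,\qquad\alpha P\preceq Z\preceq P. \tag{3.3}
$$

The columns of $Z$ then form a frame for $K$ consisting of locally supported vectors.

With the sets (3.1), consider the following iteration without registers. Center $\lambda$ projects $x^{(n)}$ orthogonally onto $\{x:A_{I_\lambda}x=b_{I_\lambda}\}$ and calls the result $\tilde x_\lambda$. It then computes

$$
w_\lambda=\arg\min\{F(x):x\in\tilde x_\lambda+K(\Omega_\lambda)\},\qquad x^{(n+1)}=w_\lambda\ \text{ on }D_\lambda. \tag{3.4}
$$

Both operations change only variables in $\Omega_\lambda$, and both are well defined without local stability. The next theorem is proved in Section 5.4.

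**Theorem 3.4.** Let $\nu$ denote the largest number of views containing a common vertex.

(i) Suppose that an iteration of range at most $r$ has no registers. Suppose also that $\|\Phi(x;z)-Pz\|\le\delta\|x-Pz\|$ for all $x$ and $z$, where $\delta<1$. Then $K$ is $(r,\alpha)$-local with

$$
\alpha=\frac1\nu\Big(\frac{1-\delta}{1+\delta}\Big)^2.
$$

(ii) Suppose that Assumptions 2.2 and 2.3 hold and that $K$ is $(\ell,\alpha)$-local. Then (3.4) satisfies $\|x^{(n+1)}-x^*\|\le\delta_R\|x^{(n)}-x^*\|$, where

$$
\delta_R=\frac{2\sqrt\nu}{c_1}\Big(1-\frac{(\alpha c_1c_2)^2}{36}\Big)^{\lfloor R/(2\ell+4m)\rfloor}.
$$

Under Assumption 2.1, we have $\nu\le D_1(r+1)^d$ in (i) and $\nu\le D_1(R+2m+1)^d$ in (ii). In particular, $\delta_R\to0$ as $R\to\infty$. Hence, under Assumptions 2.1–2.3, a contraction without registers whose range and factor are independent of $N$ exists if and only if (3.3) holds with constants independent of $N$.

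Local stability on a cover by sets of bounded diameter implies (3.3). Indeed, for each row $k$ we can solve $Ax=e_k$ inside a region touched by that row. This gives a right inverse $H$ of bounded width and, by polynomial growth, bounded norm. The matrix $Q=I-HA$ is a projection onto $K$, and $Z=QQ^T/\|Q\|^2$ satisfies (3.3) when $K\ne0$.

Exactly orthonormal rows also give (3.3), with $Z=I-A^TA$. This is why Theorem 3.2 requires $\epsilon>0$.

## 4. Examples

### 4.1. Networks of a given Beurling dimension

Theorems 3.2 and 3.3 determine the worst-case traffic over the networks considered in [1]; see Section 5.5 for the proof.

**Corollary 4.1.** Let $d>1$, and let $r$ be sufficiently large in terms of the constants in the assumptions.

(i) Under Assumptions 2.1–2.3, there is a local iteration of range at most $r$ that halves the error in the state at each step and has traffic $O(N\log r/r)$.

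(ii) There are a graph of maximum degree three satisfying Assumption 2.1 with $D_1=2^{d+1}$, and constraints as in Theorem 3.2, for which every convergent local iteration of range at most $r$ has traffic at least $c_dN\log r/r$. Here $c_d>0$ depends only on $d$.

### 4.2. Periodic constraints

Let $\mathcal G$ be the nearest-neighbor torus $(\mathbb Z/n_0\mathbb Z)^d$, with graph Laplacian $L_{\mathcal G}$. Let $q\ge2$ divide $n_0$, and let $\mathcal L$ be the subgroup of vertices whose coordinates are multiples of $q$.

We call $A$ *$q$-periodic* if $W+\mathcal L=W$ and $a(k+g,j+g)=a(k,j)$ for all $g\in\mathcal L$. Let $p$ be the number of constraints in one period cell, so that $1\le p\le q^d$. The objective need not be periodic. The following theorem is proved in Section 5.6.

**Theorem 4.2.** (i) If $A$ is $q$-periodic and satisfies Assumption 2.3, then $K$ is $(8mp/c_2^2,\,1/2)$-local. Under Assumption 2.2, a suitable choice of regions makes (3.4) halve the error at each step, with range at most $Cp$. Here $C$ depends only on $d,m,c_1,c_2$.

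(ii) Let $\beta>0$ and $n_0\ge8q^d$, and set

$$
W=V\setminus\mathcal L,\qquad A=(1+4d\beta)^{-1}\chi_W(I+\beta L_{\mathcal G}). \tag{4.1}
$$

Then Assumption 2.3 holds with $m=1$ and $c_2=(1+4d\beta)^{-1}$. Every convergent local iteration of range less than $2p=2(q^d-1)$ has traffic at least $N/q^d$.

(iii) If $d\ge2$, the matrix (4.1) violates local stability on every nonempty set of diameter at most $n_0/4$.

Up to scaling, the matrix (4.1) with $\beta=5$ has the form used in the entropy experiment of [1], with a different graph and set $W$. For period $10$ in three dimensions, a convergent iteration without traffic needs views of diameter at least $1998$, however small $\beta$ is.

## 5. Proofs

### 5.1. Proof of Theorem 3.1

For every $U\subseteq V$,

$$
\{Pz:\ z=0\text{ on }U\}=K\cap K(U)^\perp. \tag{5.1}
$$

Indeed, a vector in $K$ is orthogonal to the left side exactly when it vanishes outside $U$.

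Let $K^\circ$ be the orthogonal complement of $\sum_\lambda K(V_\lambda)$ in $K$. By (5.1), there are linear maps $E_\lambda:K^\circ\to\mathbb R^V$ such that

$$
PE_\lambda h=h,\qquad E_\lambda h=0\ \text{ on }V_\lambda.
$$

By Rademacher's theorem, $y^*$ is differentiable at some point $z_0$. Let $o(a)$ be the owner of register $a$. For each center $\lambda\ne o(a)$ that reads $a$, impose on $h\in K^\circ$ the linear equation

$$
\nabla y_a^*(z_0)\cdot(E_\lambda h-E_{o(a)}h)=0. \tag{5.2}
$$

The number of these equations equals the traffic. Suppose that it is smaller than $\dim K^\circ$. Then (5.2) has a solution $h\ne0$. Put

$$
g_a=\nabla y_a^*(z_0)\cdot E_{o(a)}h,\qquad s_t=s^*(z_0)+t(h,g).
$$

We show that $s_t$ is a fixed point for the data $z_0$ up to an error $o(t)$ as $t\downarrow0$. Fix a center $\lambda$ and let $z_t=z_0+tE_\lambda h$. Then:

- The data $z_t$ and $z_0$ agree on $V_\lambda$.
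- The states $s^*(z_t)$ and $s_t$ have the same primal part $Pz_0+th$.
- By (5.2), these states differ by $o(t)$ in every register read by $\lambda$.

Since $s^*(z_t)$ is fixed by $\Phi(\cdot\,;z_t)$ and $\Phi(\cdot\,;z_0)$ is locally Lipschitz, center $\lambda$ changes its coordinates of $s_t$ by $o(t)$. This holds for every center, so

$$
\|\Phi(s_t;z_0)-s_t\|=o(t).
$$

By induction and local Lipschitz continuity, the iteration started at $s_t$ satisfies $\|s^{(n)}-s_t\|=o(t)$ for each fixed $n$. Definition 2.4(3) now gives

$$
t\|h\|+o(t)\le\epsilon_n\,t\,\|(h,g)\|.
$$

Hence $\epsilon_n\ge\|h\|/\|(h,g)\|>0$ for all $n$, which is a contradiction. $\square$

### 5.2. Proof of Theorem 3.2

We construct a large kernel that contains no nonzero vector with support of diameter at most $r$. Let $\mathcal F$ be the family of nonempty vertex sets of diameter at most $r$, and write $\partial T=B(T,1)\setminus T$.

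**Lemma 5.1.** There are weights $0\le\mu_i\le1$, $i\in V$, such that

$$
\mu(V)\ge\mathrm{sep}_r(\mathcal G),\qquad\mu(B(T,1))\le|\partial T|\quad\text{for all }T\in\mathcal F.
$$

*Proof.* A *patch* is a pair $(T,X)$ of the form $(T,\partial T)$ with $T\in\mathcal F$, or of the form $(\emptyset,\{i\})$. It covers the set $T\cup X$.

Maximize $\mu(V)$ over $\mu\ge0$, subject to $\mu(T\cup X)\le|X|$ for all patches. By linear programming duality, there are weights $w_{T,X}\ge0$ such that an optimal $\mu$ satisfies

$$
\sum_{(T,X)}w_{T,X}|X|=\mu(V),\qquad\sum_{(T,X):\,i\in T\cup X}w_{T,X}\ge1\quad\text{for all }i\in V.
$$

We round this fractional cover in the manner of Kleinberg and Tardos [10]. Give the patches of positive weight independent exponential arrival times with rates $w_{T,X}$. Assign each vertex to the first patch that covers it. Let $X^*$ be the set of vertices that lie in the $X$-part of their assigned patch. Then

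$$
\Pr(i\in X^*)=\frac{\sum_{(T,X):\,i\in X}w_{T,X}}{\sum_{(T,X):\,i\in T\cup X}w_{T,X}}\le\sum_{(T,X):\,i\in X}w_{T,X}.
$$

Summing over $i$ gives $\mathbb E|X^*|\le\mu(V)$.

If $i,j\notin X^*$ are adjacent, then the patch assigned to either one also covers the other. They are therefore assigned to the same patch. It follows that each component of $\mathcal G-X^*$ lies in a member of $\mathcal F$. Hence $|X^*|\ge\mathrm{sep}_r(\mathcal G)$ almost surely. $\square$

*Proof of Theorem 3.2.* We first group the weights of Lemma 5.1 along a tree, a standard device in network routing. Root a spanning tree at a leaf, so that every vertex has at most $\Delta-1$ children. While the remaining weight is at least one, choose a deepest vertex whose remaining subtree has weight at least one, and remove that subtree.

The removed sets, which we call *clusters*, are disjoint and connected. Each has weight between $1$ and $\Delta$, and the leftover weight is less than one.

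Choose one vertex from each cluster, and let $S$ be the set of chosen vertices. Then $\Delta|S|+1>\mu(V)\ge\mathrm{sep}_r(\mathcal G)$. Since the outer terms are integers,

$$
|S|\ge\mathrm{sep}_r(\mathcal G)/\Delta. \tag{5.3}
$$

Fix $T\in\mathcal F$, and consider the clusters whose chosen vertex lies in $B(T,2)$. At most $\mu(B(T,1))\le|\partial T|$ of them are contained in $B(T,1)$. Each of the others, being connected, contains a vertex at distance exactly two from $T$. Therefore

$$
|S\cap B(T,2)|\le|\partial T|+|B(T,2)\setminus B(T,1)|=|B(T,2)|-|T|.
$$

With $W=V\setminus S$, this says that $|W\cap B(T,2)|\ge|T|$.

The family $\mathcal F$ contains all nonempty subsets of its members. Hall's theorem therefore gives, for each $T\in\mathcal F$, an injection $T\to W$ that moves every vertex by distance at most two.

Treat the entries $a(k,j)$ with $k\in W$ and $\rho(k,j)\le2$ as independent variables, and set all other entries to zero. For each $T\in\mathcal F$, the injection shows that some $|T|\times|T|$ minor of $A_{W,T}$ is a nonzero polynomial. We can choose $A$ arbitrarily close to $\chi_W$ and outside the zero sets of these finitely many polynomials. After division by its norm, $A$ satisfies $(1-\epsilon)I\preceq AA^T\preceq I$.

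For this matrix, $\dim K=|S|$ and $K(T)=0$ for all $T\in\mathcal F$. Theorem 3.1 and (5.3) complete the proof. $\square$

### 5.3. Proof of Theorem 3.3

We use a form of the usual polynomial argument for off-diagonal decay; compare [11] and [1, Lemma 5.1].

**Lemma 5.2.** Let $a,\omega>0$. Suppose that $\omega(M)\le\omega$ and $a\|g\|\le\|Mg\|\le2\|g\|$ for all $g$. If $Mg$ vanishes in every row attached to $B(D,R-\omega)$, then

$$
\|g\|_D\le(1-a^2/4)^{\lfloor R/(2\omega)\rfloor}\|g\|.
$$

*Proof.* Let $H=I-M^TM/4$ and $n=\lfloor R/(2\omega)\rfloor$. Then $\|H\|\le1-a^2/4$ and

$$
g-H^ng=\tfrac14\sum_{j=0}^{n-1}H^jM^T(Mg).
$$

Each matrix $H^jM^T$ in the sum has width at most $(2n-1)\omega\le R-\omega$. Thus $g=H^ng$ on $D$. $\square$

*Proof of Theorem 3.3.* Take any partition and any $R\ge8m$. Fix $\lambda$, and abbreviate $\Omega=\Omega_\lambda$ and $J=J(w_\lambda,x^*)$. Let $u$ be the restriction of $w_\lambda-x^*$ to $\Omega$. Let $\eta$ be the multiplier in (3.2) minus $v^*_{I_\lambda}$. Subtracting the global optimality conditions from the local ones gives

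$$
M\binom u\eta=\binom f0,\qquad M=\begin{pmatrix}J_{\Omega,\Omega}&A_{I_\lambda,\Omega}^T\\A_{I_\lambda,\Omega}&0\end{pmatrix},
$$

where

$$
f=-J_{\Omega,V\setminus\Omega}(x^{(n)}-x^*)_{V\setminus\Omega}-A_{\Gamma_\lambda,\Omega}^T(y^{(n)}-v^*)_{\Gamma_\lambda}.
$$

Clearly $\|M\|\le2$. Since the rows in $I_\lambda$ are supported in $\Omega$, their Gram matrix is a principal submatrix of $AA^T$. It is therefore at least $c_2^2I$.

To bound $M^{-1}$, suppose that $\|M(u',\eta')\|\le1$. Write $u'=u_1+u_2$, where $u_1$ lies in $\ker A_{I_\lambda,\Omega}$ and $u_2$ is orthogonal to that kernel. The two block rows give

$$
c_2\|u_2\|\le1,\qquad c_1\|u_1\|\le1+\|u_2\|,\qquad c_2\|\eta'\|\le1+\|u'\|.
$$

Hence $\|M^{-1}\|\le1/a$, where $a=c_1c_2^2/5$.

Next, $\|f\|\le\sqrt2\,\|s^{(n)}-s^*\|_{V_\lambda}$. The support of a row in $\Gamma_\lambda$ has diameter at most $4m$ and contains a vertex outside $\Omega$. Together with $\omega(J)\le2m$, this shows that $f$ vanishes on $B(D_\lambda,R-4m)$. Lemma 5.2 with $\omega=4m$ yields

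$$
\|s^{(n+1)}-s^*\|_{D_\lambda}\le\frac{\sqrt2}{a}(1-a^2/4)^{\lfloor R/(8m)\rfloor}\|s^{(n)}-s^*\|_{V_\lambda}.
$$

Each vertex belongs to at most $\nu_0=D_1(R+2m+1)^d$ views. Squaring and summing over $\lambda$ gives the contraction factor

$$
\frac{\sqrt{2\nu_0}}{a}(1-a^2/4)^{\lfloor R/(8m)\rfloor}.
$$

Fix $R$ so that this is at most $1/2$. The choice does not depend on the partition.

Now let $X$ attain $\mathrm{sep}_r(\mathcal G)$. Take as governing sets the components of $\mathcal G-X$ and the singletons of $X$. The range is then at most $r+2R+4m$.

If $k\in\Gamma_\lambda$, then $k\in V_\lambda\setminus D_\lambda$. A shortest path from $D_\lambda$ to $k$ meets $X$, so $k\in B(X,R+2m)$. There are at most $\nu_0|X|$ such vertices, and each belongs to at most $\nu_0$ views. The traffic is therefore at most $\nu_0^2|X|$.

Finally, for the problems (2.1), the iteration is affine and $v^*$ is linear in $z$. Thus Definition 2.4 holds. $\square$

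### 5.4. Proof of Theorem 3.4

(i) Let $P_\lambda$ be the orthogonal projection onto $K(V_\lambda)$, and let $x\in K$. By (5.1), there is $z_\lambda$ vanishing on $V_\lambda$ with $Pz_\lambda=x-P_\lambda x$. Center $\lambda$ cannot distinguish the data $z_\lambda$ from the data $0$. Hence

$$
\|\Phi(x;0)-x\|_{D_\lambda}\le\|\Phi(x;z_\lambda)-x\|\le(1+\delta)\|x-Pz_\lambda\|=(1+\delta)\|P_\lambda x\|.
$$

We also have $\|\Phi(x;0)-x\|\ge(1-\delta)\|x\|$ and $\|P_\lambda x\|\le\|x\|_{V_\lambda}$. Summing squares gives

$$
\Big(\frac{1-\delta}{1+\delta}\Big)^2\|x\|^2\le\sum_\lambda\|P_\lambda x\|^2\le\nu\|x\|^2.
$$

The matrix $Z=\nu^{-1}\sum_\lambda P_\lambda$ vanishes on $K^\perp$ and has width at most $r$. It therefore satisfies (3.3).

(ii) Fix $\lambda$, and put

$$
e=x^{(n)}-x^*,\qquad\tilde e=\tilde x_\lambda-x^*,\qquad u=w_\lambda-x^*=\tilde e+h,
$$

where $h\in K(\Omega_\lambda)$. The vector $\tilde e$ is an orthogonal projection of $e$ that changes only coordinates in $\Omega_\lambda$. Thus $\|\tilde e\|_{V_\lambda}\le\|e\|_{V_\lambda}$.

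Let $J=J(w_\lambda,x^*)$. Local and global optimality give

$$
Ju\perp K(\Omega_\lambda),\qquad A_{I_\lambda}u=0. \tag{5.4}
$$

In particular,

$$
c_1\|h\|^2\le\langle h,Jh\rangle=-\langle h,J\tilde e\rangle\le\|h\|\,\|e\|_{V_\lambda}.
$$

Let $\bar u$ equal $u$ on $V_\lambda$ and zero elsewhere. Then $\|\bar u\|\le(2/c_1)\|e\|_{V_\lambda}$.

Consider the matrix $M=\binom{ZJ}{A}$. Its norm is at most $2$, and its width is at most $\omega=\ell+2m$. For any vector $g$,

$$
c_2\|g-Pg\|\le\|Ag\|,\qquad\alpha\big(c_1\|Pg\|-\|g-Pg\|\big)\le\alpha\|PJg\|\le\|ZJg\|.
$$

These inequalities imply $\|Mg\|\ge(\alpha c_1c_2/3)\|g\|$.

Let $i\in B(D_\lambda,R-\omega)$. The $i$th column of $Z$ belongs to $K(\Omega_\lambda)$, and if $i\in W$ then $i\in I_\lambda$. Moreover, $\bar u=u$ and $J\bar u=Ju$ on $\Omega_\lambda$. By (5.4), the vector $M\bar u$ vanishes in the rows attached to $i$. Lemma 5.2 now gives

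$$
\|x^{(n+1)}-x^*\|_{D_\lambda}\le\nu^{-1/2}\delta_R\|e\|_{V_\lambda}.
$$

Squaring and summing over $\lambda$ proves the claim. $\square$

### 5.5. Proof of Corollary 4.1

By Theorems 3.2 and 3.3, it suffices to estimate $\mathrm{sep}_r$. Both estimates use standard graph arguments.

(i) We use ball growing [12]. Put $t_0=\lfloor r/2\rfloor$, and define $\theta$ by

$$
(1+\theta)^{t_0+1}=D_1(t_0+2)^d.
$$

Then $\theta=O(\log r/r)$.

Choose a vertex in the remaining graph, and let $b_t$ be the size of its ball of radius $t$ in that graph. Assumption 2.1 forces $b_{t+1}\le(1+\theta)b_t$ for some $t\le t_0$. Make the ball of radius $t$ a piece, put the next sphere in the separator, and remove both. Repeating this step gives $\mathrm{sep}_r\le\theta N$. Apply this estimate with $r-r_0$ in place of $r$.

(ii) We use the existence of cubic expanders [13]. There is $\gamma>0$ such that, for every large even $n_1$, some cubic graph of order $n_1$ has at least $\gamma|U|$ edges leaving each vertex set $U$ with $|U|\le n_1/2$.

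Set $l=\lceil2r/((d-1)\log_2r)\rceil$, and let $n_1$ be the largest even integer not exceeding $l^{d-1}$. Replace every edge of the expander by a path of length $l$. The resulting graph has order

$$
N\le\tfrac32n_1l\le\tfrac32l^d.
$$

A ball of radius $t<l/2$ has at most $3t+1$ vertices. A ball of radius $t\ge l/2$ has at most $N\le\frac32(2t)^d$ vertices. Thus Assumption 2.1 holds with $D_1=2^{d+1}$.

For large $r$, a set of diameter at most $r$ contains at most

$$
3\cdot2^{r/l}\le3r^{(d-1)/2}\le n_1/2
$$

original vertices. Let $X$ attain $\mathrm{sep}_r$. Group the original vertices by their components in $\mathcal G-X$, treating those in $X$ as singletons. At least $\gamma n_1/2$ original edges join different groups. Each of the corresponding paths meets $X$, and a vertex lies on at most three paths. Therefore

$$
|X|\ge\frac{\gamma n_1}{6}\ge\frac{\gamma N}{9l},
$$

which has order $N\log r/r$. $\square$

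### 5.6. Proof of Theorem 4.2

(i) We clear the denominator in $P=I-A^T(AA^T)^{-1}A$ by a determinant. This is the usual source of compactly supported solutions of periodic difference equations; compare [14]. A second factor will keep the resulting matrix well conditioned on $K$.

Put $G=AA^T$ and $H=I-G$. For $g\in\mathcal L$, let $(S_gx)(i)=x(i+g)$. These translations act on both $\mathbb C^V$ and $\mathbb C^W$, and they commute with $A$. Decompose both spaces orthogonally according to the characters $\xi$ of $\mathcal L$. The $\xi$-component of $\mathbb C^W$ has dimension $p$. The eigenvalues $t_1,\dots,t_p$ of $H$ on this component lie in $[0,1-c_2^2]$.

We claim that every real symmetric polynomial of degree at most $j$ in $t_1,\dots,t_p$ is the eigenvalue, on each component, of one real combination of translations of width at most $4mj$. To see this, let $W_0$ be a set of representatives of $W$ modulo $\mathcal L$. The operator

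$$
\sum_{g\in\mathcal L}\Big(\sum_{i\in W_0}H^j(i,i+g)\Big)S_g
$$

has width at most $4mj$. On the $\xi$-component, it acts as the scalar $t_1^j+\dots+t_p^j$. The claim follows by expressing symmetric polynomials in terms of power sums.

Let $j_0=\lfloor2p(c_2^{-2}-1)\rfloor$, and define

$$
\varphi(t)=\prod_{i=1}^p(1-t_i)\sum_{\substack{k_1,\dots,k_p\ge0\\k_1+\dots+k_p\le j_0}}t_1^{k_1}\cdots t_p^{k_p}.
$$

This is the probability that $Y_1+\dots+Y_p\le j_0$, where the $Y_i$ are independent and $\Pr(Y_i=k)=(1-t_i)t_i^k$. The sum has mean at most $p(c_2^{-2}-1)$. Markov's inequality therefore gives $1/2\le\varphi\le1$.

Let $\Psi$ be the combination of translations corresponding to $\varphi$. Its width is at most $4m(p+j_0)$. By the Cayley–Hamilton theorem, on each component the matrix $\prod_i(1-t_i)\,G^{-1}$ is a polynomial in $H$ whose coefficients are symmetric polynomials in $t$. Its total degree in $H$ and $t$ is at most $p-1$. Hence $\Psi G^{-1}$ has width at most $4m(p+j_0-1)$.

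It follows that the real symmetric matrix

$$
Z=\Psi P=\Psi-A^T\Psi G^{-1}A
$$

satisfies $\frac12P\preceq Z\preceq P$ and $\omega(Z)\le4m(p+j_0)\le8mp/c_2^2$.

Choose $R=O(p)$, with $R\ge2m$, so that $\delta_R\le1/2$ when $\nu=6^d$. If $n_0<R$, use a single center. Otherwise, partition the torus into boxes whose sides contain between $R$ and $2R$ points. A ball of radius $R+2m$ meets at most $6^d$ boxes. In both cases the range is at most $(2d+4)R$, and Theorem 3.4(ii) applies.

(ii) The spectrum of $L_{\mathcal G}$ lies in $[0,4d]$. This gives Assumption 2.3 and $\dim K=N/q^d$. By Theorem 3.1, it remains to show that the support of every nonzero $u\in K$ has diameter at least $2(q^d-1)$.

Suppose that its diameter is $r<2(q^d-1)$. Since $n_0>4r+3$, we can lift $u$, together with the neighbors of its support, to $\mathbb Z^d$. Let $\hat u(\zeta)=\sum_iu_i\zeta^i$ be the associated Laurent polynomial.

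Define the *span* of a nonzero Laurent polynomial as the difference between its largest and smallest exponents of $\zeta_1$. Spans add under multiplication. The span of $\hat u$ is at most $2r\le n_0/2$, so it is a distance in the first coordinate of the torus. It is therefore at most $r$.

The symbol of $I+\beta L_{\mathcal G}$ is

$$
\psi(\zeta)=1+2d\beta-\beta\sum_{j=1}^d(\zeta_j+\zeta_j^{-1}).
$$

The equation $Au=0$ says that all exponents of $\psi\hat u$ lie in $q\mathbb Z^d$. Thus $\psi\hat u$ is invariant under $\zeta\mapsto\sigma\zeta$ for every $d$-tuple $\sigma$ of $q$th roots of unity. It is therefore divisible by each of the $q^d$ polynomials $\psi(\sigma\zeta)$.

We check that these polynomials are pairwise coprime. If $d=1$, the two roots of $\psi$ are positive, so different rotations have disjoint roots. If $d\ge2$, write

$$
\zeta_1\psi=-\beta(\zeta_1^2-c\,\zeta_1+1),
$$

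where $c$ is a Laurent polynomial in the other variables with at least three terms. A nontrivial factorization of the quadratic would, up to units, have the form $(\zeta_1-w)(\zeta_1-w^{-1})$, where $w$ is a scalar multiple of a monomial. Then $c=w+w^{-1}$ would have at most two terms. Hence $\psi$ is irreducible in the complex Laurent ring. Its rotations are distinct and have the same exponents and the same constant term, so no two are associates.

By unique factorization, the product of all $q^d$ rotations divides $\psi\hat u$. Each rotation has span two. The span of $\hat u$ is therefore at least $2q^d-2$, which is a contradiction.

(iii) Lift the given set $\Omega$ and its neighbors to $\mathbb Z^d$. Define

$$
v(i)=\sin(\pi i_1/q)\,\varrho^{\,i_2},\qquad\varrho+\varrho^{-1}=\beta^{-1}+4-2\cos(\pi/q).
$$

Then $v$ vanishes on $q\mathbb Z^d$, and $(I+\beta L_{\mathcal G})v=0$ on $\Omega$. Hence the restriction of $v$ to $W(\Omega)$ lies in the kernel of $A_{W(\Omega),\Omega}^T$.

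This restriction is nonzero. Indeed, for $j\in\Omega$, at least one of $j$ and $j+e_1$ has a first coordinate not divisible by $q$. That vertex belongs to $W(\Omega)$, and $v$ does not vanish there. Thus $A_{W(\Omega),\Omega}$ has no right inverse. $\square$
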